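\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\title{On the optimal error in the detection of low rank matrices, up to and at the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times n$ matrix of rank $r$, with largest singular value $\lambda_1$, is to be detected in noise with independent $\mathcal N_c(0,\frac1n)$ entries. Chevreuil and Loubaton showed that the error of a test cannot tend to zero when $r$ and $\lambda_1<1$ are fixed. We determine the optimal error. For all $n$, all $r$ and all signals with $\lambda_1\le 1+O((r/n)^{1/3})$, every Bayes risk is within a factor $e^{O(r^2)}$ of that of an explicit scalar Gaussian problem. For fixed $r$, the factor tends to $1$ as soon as $1-\lambda_1\gg n^{-1/3}$. In particular, if the rank is fixed and $m$ singular values sit at the threshold, the optimal error is of exact order $n^{-m^2/24}/\sqrt{\log n}$.
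\end{abstract}

\section{Introduction}

Deciding whether an $n\times n$ observation $\mathbf Y$ is pure Gaussian noise $\mathbf Z$, or has the form $\mathbf X_0+\mathbf Z$ with a low rank spike $\mathbf X_0$, is a basic task of multivariate signal processing. Let the noise variance be $1/n$. The largest singular value of $\mathbf Y$ then gives a consistent test when the largest singular value $\lambda_1$ of the spike exceeds $1$ \cite{BGN}. For $\lambda_1<1$, Montanari \emph{et al.} \cite{MRZ} ruled out consistent tests in rank one. Chevreuil and Loubaton \cite{CL} did so for any fixed rank $r$, by showing that the second moment of the likelihood ratio $\LL$ is asymptotically at most $(1-\lambda_1^4)^{-r^2}$.

More is known for this model and its close relatives. For fixed spikes below the threshold, $\log\LL$ has a Gaussian limit, which gives the limiting error \cite{OMH,JO,EJ,BM}; see \cite{JCL} for tests based on linear spectral statistics. Above the threshold, exponential error rates are computed in \cite{BDMN}. At the threshold and in rank one, $\log\LL$ is, up to centering and scaling, the free energy of a critical spherical spin glass. It obeys a central limit theorem with a variance of order $\log n$: see \cite{Landon,JKOP} for the symmetric model, \cite{CWL} for the bipartite one, and \cite{DH} for variance estimates. These last works are the closest to ours. They do not give the order of the error, which depends on values of $\log\LL$ lying a diverging number of standard deviations from the mean. For growing rank, spherical integrals are evaluated in \cite{HK} up to a factor $e^{o(nr)}$, which is also too coarse for this purpose.

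Our contribution is a two-sided, non-asymptotic estimate of the optimal error in \emph{relative} terms. It holds for every rank and every trade-off between false alarms and missed detections, uniformly up to and through the critical window. It contains the impossibility result of \cite{CL} and, for the present model, the limiting error below the threshold. To our knowledge, the order of the error at the threshold was not known, even in rank one.

Several ideas are borrowed. The Gaussian representation of spherical integrals follows Guionnet and Ma\"ida \cite{GM}. Positive association of Wishart eigenvalues and its use in testing go back to \cite{DyH,PO}. Loop equations were applied to fluctuations in \cite{J98}, combined with Stein's method in \cite{LLW}, and turned into optimal local laws in \cite{BMP}. Here, association under \emph{both} hypotheses lets us confine the singular values to $[0,2]$ at a multiplicative cost, and log-concavity gives bounds that are uniform in the rank.

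\section{Model, notation, tools}

Let $1\le r\le n$ and $\lambda_1\ge\dots\ge\lambda_r>0$. We test $\mathcal H_0:\mathbf Y=\mathbf Z$ against
\[
\mathcal H_1:\ \mathbf Y=\sum_{a=1}^r\lambda_a\mathbf u_a\mathbf v_a^*+\mathbf Z .
\]
The entries of $\mathbf Z$ are i.i.d. $\mathcal N_c(0,1/n)$. As in \cite{CL}, $(\mathbf u_a)$ and $(\mathbf v_a)$ are the first $r$ columns of two independent Haar unitary matrices. The likelihood ratio $\LL=d\PP_1/d\PP_0$ depends only on the singular values $\bs=(s_1\ge\dots\ge s_n)$ of $\mathbf Y$. The optimal errors are therefore also the minimax errors for a deterministic spike with unknown singular vectors.

For $\vartheta>0$, the minimum over all tests of $\vartheta\,\PP_0(\text{alarm})+\PP_1(\text{no alarm})$ is $\E_0\min(\vartheta,\LL)$. We call $\mathcal E=\E_0\min(1,\LL)$ the optimal error. More generally, we study $\E_0\,w(\log\LL)$ for $w$ in the class
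\[
\W=\{w:\mathbb R\to(0,\infty)\ :\ w(t)\text{ is non-decreasing and }e^{-t}w(t)\text{ is non-increasing}\}.
\]
This class is translation invariant, and its members satisfy $w(t+h)\le e^{|h|}w(t)$. It contains $\min(\vartheta,e^t)$, and $e^{\alpha t}$ for $0\le\alpha\le1$.

Indices $a,b$ run over $1,\dots,r$ and $i,j$ over $1,\dots,n$. The letters $c,C$ denote positive absolute constants. Monotonicity in $\bs$ is meant coordinatewise. We put $x_i=s_i^2$, $u_i=2-s_i$ and $\Delta=\prod_{i<j}(x_i-x_j)$. Under $\PP_0$, the density of $\bs$ is proportional to $\Delta^2\prod_is_ie^{-ns_i^2}$. Finally,
\[
\B=\{s_1\le2\},\qquad \Q=\PP_0(\,\cdot\mid\B),\qquad g(z)=\frac1n\sum_i\frac{z}{z^2-s_i^2}.
\]

We use three known results.
\begin{itemize}
\item[(T1)] \emph{FKG inequality} \cite{KR}. If a probability density on $\mathbb R^k$ satisfies $p(\bs\vee\bs')p(\bs\wedge\bs')\ge p(\bs)p(\bs')$, then it is \emph{associated}: any two non-decreasing functions have a non-negative covariance.
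\item[(T2)] A log-concave density $f$ on $\mathbb R^d$ with mean $\mathbf m$ and covariance $\Sigma$ satisfies
\[
c^d(\det\Sigma)^{-1/2}\le f(\mathbf m)\le\sup f\le C^d(\det\Sigma)^{-1/2}.
\]
The first inequality follows from Jensen's inequality and the maximum entropy property of the Gaussian law. The last one is the slicing theorem of Klartag and Lehec \cite[Eqs. (5), (6)]{KL}, combined with $\sup f\le e^df(\mathbf m)$ \cite{Fr}.
\item[(T3)] $\PP_0(\B)\ge c$ for all $n$, because $2^{-4/3}n^{2/3}(s_1^2-4)$ has a Tracy--Widom limit \cite{J00}.
\end{itemize}

\section{Expression of the likelihood ratio}

With $\mathbf S=\mathrm{diag}(\bs)$, we have
\begin{equation}\label{eq:L}
\LL(\bs)=e^{-n\sum_a\lambda_a^2}\ \E\exp\Big(2n\sum_a\lambda_a\Re\,\mathbf u_a^*\mathbf S\mathbf v_a\Big).
\end{equation}
As a function on $\mathbb R^n$, $\LL$ is convex, symmetric and even in each coordinate. Hence it is non-decreasing on $[0,\infty)^n$.

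\begin{lem}\label{lem:ass}
The vector $\bs$ is associated under $\PP_0$, $\PP_1$ and $\Q$.
\end{lem}
\begin{proof}
Let $\Theta(\bs)=\det[\varphi_j(s_i)]$ be smooth and positive on the chamber $s_1>\dots>s_n>0$. Fix $n-2$ points and four further points $y_1>y_2>y_3>y_4$. Write $[kl]$ for the value of $\Theta$ at the sorted list made of the fixed points and $y_k,y_l$. The Pl\"ucker relation $[13][24]=[12][34]+[14][23]$ gives $[13][24]\ge[14][23]$. Letting $y_1\to y_2$ and $y_3\to y_4$ yields $\partial_i\partial_j\log\Theta\ge0$ for $i\ne j$. The chamber is convex and stable under $\vee$ and $\wedge$. Integrating over the rectangle with vertices $\bs,\bs',\bs\vee\bs',\bs\wedge\bs'$ shows that $\Theta$ satisfies the inequality in (T1).

This applies to $\Delta$. It also applies to $\Delta\LL$ when $r=n$ and the $\lambda_j$ are distinct, since the Berezin--Karpelevich formula (see \cite{GW}) states that $\Delta\LL$ is then a constant multiple of $\det[I_0(2n\lambda_js_i)]$, with $I_0$ the modified Bessel function. By continuity of \eqref{eq:L} in the $\lambda_j$, the inequality for $\Delta\LL$ extends to every spike. On the chamber, each of the three densities is $\Delta\cdot\Delta$ or $\Delta\cdot\Delta\LL$, multiplied by functions of single coordinates.
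\end{proof}

We next express $\LL$ through the density of a pair of Gram matrices. Choose any $z_1,\dots,z_r>s_1$. Let $\mathbf P,\mathbf Q$ be $n\times r$ matrices with independent centered complex Gaussian entries, of respective variances
\[
p_{ia}=\frac1{n\lambda_a(z_a-s_i)},\qquad q_{ia}=\frac1{n\lambda_a(z_a+s_i)}.
\]
The pair $\Gamma=(\mathbf P^*\mathbf P+\mathbf Q^*\mathbf Q,\ \mathbf P^*\mathbf Q+\mathbf Q^*\mathbf P)$ of Hermitian matrices lives in a Euclidean space of dimension $d=2r^2$. Let $f$ be its density, and let $\Gamma_0=(2\mathbf I,0)$. We denote by $f_0$ the value of $f(\Gamma_0)$ when all the variances equal $1/n$.

\begin{lem}\label{lem:gram}
The density $f$ is continuous near $\Gamma_0$, and
\[
\log\LL=\sum_ah_a(z_a)+\log\frac{f(\Gamma_0)}{f_0},\qquad
h_a(z)=n(2z\lambda_a-\lambda_a^2-2-2\log\lambda_a)-\sum_i\log(z^2-s_i^2).
\]
\end{lem}
\begin{proof}
Put $\mathbf A=(\mathbf P+\mathbf Q)/\sqrt2$ and $\mathbf B=(\mathbf P-\mathbf Q)/\sqrt2$, so that $\Gamma=(\mathbf A^*\mathbf A+\mathbf B^*\mathbf B,\ \mathbf A^*\mathbf A-\mathbf B^*\mathbf B)$. In terms of the columns, the density of $(\mathbf A,\mathbf B)$ is
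\[
\prod_{i,a}\frac{n^2\lambda_a^2(z_a^2-s_i^2)}{\pi^2}\ \exp\Big(-n\sum_a\lambda_a\big[z_a(\|\mathbf A_a\|^2+\|\mathbf B_a\|^2)-2\Re\,\mathbf A_a^*\mathbf S\mathbf B_a\big]\Big).
\]
In the polar decomposition $\mathbf A=\mathbf U\mathbf M^{1/2}$, Lebesgue measure is proportional to $(\det\mathbf M)^{n-r}d\mathbf M\,d\mathbf U$, with $d\mathbf U$ the Haar measure. So $f$ is continuous near $\Gamma_0$. Up to a constant depending only on $(n,r)$, $f(\Gamma_0)$ is the average of the above density over Haar frames $\mathbf A,\mathbf B$. Dividing by the case $\bs=0$, $\lambda_a=z_a=1$ and comparing with \eqref{eq:L} gives the formula.
\end{proof}

We shall need the law of $\Gamma$. For a pair $\tau=(\tau^+,\tau^-)$ of Hermitian matrices, set
\[
\mathbf D_i=\mathrm{diag}(p_{i1},\dots,p_{ir},q_{i1},\dots,q_{ir}),\qquad
\mathbf M_i=\mathbf D_i^{1/2}\begin{pmatrix}\tau^+&\tau^-\\ \tau^-&\tau^+\end{pmatrix}\mathbf D_i^{1/2}.
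\]
Since $\langle\tau,\Gamma\rangle$ is a sum of Hermitian forms in the independent rows of $[\mathbf P\ \mathbf Q]$, the characteristic function of $\Gamma$ is
\begin{equation}\label{eq:cf}
\phi(\tau)=\prod_i\det(\mathbf I-\mathrm i\mathbf M_i)^{-1}.
\end{equation}
In particular $\mathrm{Var}\langle\tau,\Gamma\rangle=\sum_i\|\mathbf M_i\|_F^2=\sum_{a,b}(v^+_{ab}|\tau^+_{ab}|^2+v^-_{ab}|\tau^-_{ab}|^2)$, where
\begin{equation}\label{eq:v}
v^+_{ab}=\sum_i(p_{ia}p_{ib}+q_{ia}q_{ib}),\qquad v^-_{ab}=\sum_i(p_{ia}q_{ib}+q_{ia}p_{ib}).
\end{equation}
The mean and the covariance $\Sigma$ of $\Gamma$ thus satisfy
\begin{equation}\label{eq:mean}
\E\Gamma=\big(\mathrm{diag}(2g(z_a)/\lambda_a),\,0\big),\qquad\det\Sigma=\prod_{a,b}v^+_{ab}v^-_{ab}.
\end{equation}

Suppose that the rows split into groups of size $k\ge2r$, with $\mathbf D_i$ constant on each group. Then $f$ \emph{is log-concave}. Indeed, $\Gamma$ is the image under a surjective linear map of a sum of independent Wishart matrices, whose densities are proportional to the log-concave functions $(\det\mathbf W)^{k-2r}e^{-\mathrm{Tr}\,\mathbf D^{-1}\mathbf W}$. For instance, if $n\ge2r$, (T2) gives
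\begin{equation}\label{eq:f0}
\log f_0=r^2\log n+O(r^2).
\end{equation}

\section{Result}

Define
\[
\delta=\Big(\frac rn\Big)^{1/3},\qquad \ell_a=\min(\lambda_a,1-\delta),\qquad
\sigma^2=-\sum_{a,b}\log(1-\ell_a^2\ell_b^2),\qquad
\R=r^2+n\sum_a(\lambda_a-1)_+^3 .
\]
Notice that $\R=r^2$ if $\lambda_1\le1$, and that $\R=O(r^2)$ if $\lambda_1\le1+O(\delta)$. Let $G$ be a standard real Gaussian variable with distribution function $\Phi$, and put $\gamma(w)=\E\,w(\sigma G-\sigma^2/2)$. This is the analogue of $\E_0\,w(\log\LL)$ for testing $\mathcal N(0,1)$ against $\mathcal N(\sigma,1)$.

\begin{thm}\label{thm:main}
(i) There is an absolute constant $C$ such that, for all $n$, $r$, $(\lambda_a)$ and all $w\in\W$,
\[
e^{-C\R}\ \le\ \frac{\E_0\,w(\log\LL)}{\gamma(w)}\ \le\ e^{C\R}.
\]
(ii) If $r$ is fixed and $n^{1/3}(1-\lambda_1)\to+\infty$, this ratio tends to $1$, uniformly in $w\in\W$.
\end{thm}

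In particular,
\begin{equation}\label{eq:err}
\mathcal E=\frac{e^{O(\R)}}{1+\sigma}\prod_{a,b}(1-\ell_a^2\ell_b^2)^{1/8},\qquad\text{and }\ \mathcal E\sim2\Phi(-\sigma/2)\ \text{ in case (ii).}
\end{equation}
Under the assumptions of \cite{CL}, $\sigma$ is bounded, so no test is consistent. At the threshold we obtain the following.

\begin{cor}
(a) If $\lambda_1=\dots=\lambda_r=1$, then for all $1\le r\le n$,
\[
\log\mathcal E=-\frac{r^2}{24}\log\frac nr-\frac12\log\log\frac{en}r+O(r^2).
\]
(b) Let $1\le m\le r$ be fixed. Assume that $\lambda_a=1+O(n^{-1/3})$ for $a\le m$, and that $\limsup\lambda_a<1$ for $a>m$. Then $n^{m^2/24}\sqrt{\log n}\ \mathcal E$ stays between two positive constants. If the false alarm probability is $n^{-\alpha}$ with $0<\alpha<m^2/6$, the least probability of missed detection is $n^{-(m/\sqrt6-\sqrt\alpha)^2+o(1)}$.
\end{cor}
\begin{proof}
We have $\sigma^2=\frac{r^2}3\log\frac nr+O(r^2)$ in (a) and $\sigma^2=\frac{m^2}3\log n+O(1)$ in (b). The claims on $\mathcal E$ follow from \eqref{eq:err}. By convex duality, the least probability of missed detection at level $p$ is $\beta(p)=\sup_{\vartheta>0}[\E_0\min(\vartheta,\LL)-\vartheta p]$. Its Gaussian analogue is $\beta_\sigma(p)=\Phi(\Phi^{-1}(1-p)-\sigma)$. With $A=e^{C\R}$, the theorem gives $A^{-1}\beta_\sigma(Ap)\le\beta(p)\le A\beta_\sigma(p/A)$ for $p<1/A$. It remains to take $p=n^{-\alpha}$.
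\end{proof}

The second moment does not follow the Gaussian formula at the threshold. For $r=1$ and $\lambda_1=1$, expanding the expression of $\E_0\LL^2$ given in \cite{CL} yields $\sum_{k\ge0}\prod_{j=0}^{k-1}(1+j/n)^{-2}\ge\sqrt{\pi n}/2$, whereas $e^{\sigma^2}\le n^{1/3}$. We also point out the limits of Theorem \ref{thm:main}. It does not identify the constant factor inside the critical window, and part (i) gives the leading term of $\log\mathcal E$ only when $\sigma^2\gg\R$.

We now reduce the theorem to two estimates. Let $\delta_0\le1/2$ be a small absolute constant, fixed in Section \ref{sec:lower}. If $\delta>\delta_0$, then $n\le Cr$, $\sigma^2\le Cr^2$ and $\LL\ge e^{-n\sum\lambda_a^2}\ge e^{-C\R}$. As $\min(1,e^t)\le w(t)/w(0)\le1+e^t$, both $\E_0w(\log\LL)$ and $\gamma(w)$ equal $e^{O(\R)}w(0)$, and (i) holds. From now on $\delta\le\delta_0$, so that $n\ge8r$.

The function $w(\log\LL)$ is non-decreasing in $\bs$, while $w(\log\LL)/\LL$ and $\I_\B$ are non-increasing. Association under $\PP_0$ and under $\PP_1$ gives, respectively,
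\[
\E_0[w(\log\LL)\I_\B]\le\PP_0(\B)\,\E_0w(\log\LL),\qquad
\E_0[w(\log\LL)\I_\B]\ge\PP_1(\B)\,\E_0w(\log\LL).
\]
In other words,
\begin{equation}\label{eq:sandwich}
\E_\Q\,w(\log\LL)\ \le\ \E_0\,w(\log\LL)\ \le\ \frac{\E_\Q\,w(\log\LL)}{\E_\Q\,\LL}.
\end{equation}
Put $\rho(t)=t+1/t$, $\rho_a=\rho(\ell_a)\ge2+\delta^2$ and $\epsilon=1-\ell_1\ge\delta$. On $\B$, define
\[
T=\sum_aT_a,\qquad T_a=n(\ell_a^2-2\log\ell_a)-\sum_i\log(\rho_a^2-s_i^2).
\]
We write $\E_\Q w(\log\LL)=\gamma(w)F_1F_2$, with
\[
F_1=\frac{\E_\Q\,w(T-\sigma^2/2)}{\gamma(w)},\qquad F_2=\frac{\E_\Q\,w(\log\LL)}{\E_\Q\,w(T-\sigma^2/2)}.
\]
We prove, uniformly in $w$, that $\log F_1$ and $\log F_2$ are $O(\R)$, and that they are $o(1)$ in case (ii), where $\delta/\epsilon\to0$. The denominator in \eqref{eq:sandwich} is the case $w=\exp$, for which $\gamma(w)=1$. The theorem will therefore follow.

\section{The $F_1$ term: Gaussian behavior of $T$}

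\subsection{Rigidity of the singular values}

Let $\mu$ be the law with density $\frac1\pi\sqrt{4-s^2}$ on $[0,2]$. For $\bs\in[0,2]^n$ and $0\le u\le2$, set $N(u)=\#\{i:u_i<u\}$ and $\bar N(u)=n\mu([2-u,2])$. Thus $cn\sqrt u\le\bar N'(u)\le Cn\sqrt u$. Define
\[
J_\pm=\sup_{0\le u\le2}\frac{(N(u)-\bar N(u))_\pm}{r(1+u/\delta^2)^{2/3}},\qquad J=\max(J_+,J_-).
\]
The functions $J_+$ and $T$ are non-decreasing in $\bs$, and $J_-$ is non-increasing. For $w\in\W$, let $\Q_w$ be the probability measure proportional to $w(T)\,d\Q$.

\begin{lem}\label{lem:rig}
There is an absolute constant $C_0$ such that $\E_{\Q_w}J^2\le C_0$ for all $w\in\W$.
\end{lem}
\begin{proof}
The bound $\E_\Q J^2\le C$ is proved in the Appendix. By association, $\E_{\Q_w}J_-^2\le\E_\Q J_-^2$.

For $J_+$, let $\Q'$ be the law of $n-r$ ordered points of $[0,2]$ with density proportional to $\Delta^2\prod s_ie^{-ns_i^2}$. It is associated, by the proof of Lemma \ref{lem:ass}. Let $J'$ be defined like $J_+$, with the same $\bar N$, $r$ and $\delta$, for configurations of $n-r$ points. Under $\Q_w$ and given $s_1,\dots,s_r$, the density of the other points with respect to $\Q'$ is proportional to
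\[
e^{-T}w(T)\prod_{a\le r<i}\frac{(s_a^2-s_i^2)_+^2}{\rho_a^2-s_i^2}.
\]
This is non-increasing in these points, because $s_a<\rho_a$. Under $\Q$ and given the last $r$ points, the density of the others with respect to $\Q'$ is proportional to $\prod_{i\le n-r<j}(s_i^2-s_j^2)_+^2$, which is non-decreasing. Hence
\[
\E_{\Q_w}J'(s_{r+1},\dots,s_n)^2\le\E_{\Q'}J'^2\le\E_\Q J'(s_1,\dots,s_{n-r})^2\le\E_\Q J_+^2 .
\]
We conclude with $J_+\le1+J'(s_{r+1},\dots,s_n)$.
\end{proof}

For $0<t,t'\le1-\delta$, define
\[
D(t)=g(\rho(t))-t,\qquad H(t,t')=\frac1n\sum_i\frac{x_i}{(\rho(t)^2-x_i)(\rho(t')^2-x_i)},\qquad H_0(t,t')=\frac{t^2t'^2}{1-t^2t'^2}.
\]

\begin{lem}\label{lem:det}
For every $\bs\in[0,2]^n$,
\begin{equation}\label{eq:DH}
|D(t)|\le CJ\,t\,\delta\Big(\frac\delta{1-t}\Big)^{2/3},\qquad |H(t,t')-H_0(t,t')|\le CJ\,\frac{\delta\,t^2t'^2}{(1-t)^2}.
\end{equation}
For the choice $z_a=\rho_a$,
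\begin{equation}\label{eq:vest}
v^\pm_{ab}=\frac{\ell_a\ell_b}{\lambda_a\lambda_b}\ \frac{2}{n(1\mp\ell_a\ell_b)}\ \big(1+O(J\delta/\epsilon)\big).
\end{equation}
The lower bounds on $D$, $H$ and $v^\pm$ hold with $J_-$ in place of $J$.
\end{lem}
\begin{proof}
The Stieltjes transform of the semicircle law gives $\int\frac{\rho(t)}{\rho(t)^2-s^2}d\mu=t$, hence $\int\frac{s^2}{\rho(t)^2-s^2}d\mu=t^2$. By partial fractions, the summand of $H$ has $\mu$-average $H_0$. Thus $D$ and $H-H_0$ both have the form
\[
\frac1n\sum_i\varphi(s_i)-\int\varphi\,d\mu=\frac1n\int_0^2\varphi'(2-u)\big(N(u)-\bar N(u)\big)\,du .
\]
For $s=2-u$ we have $t^2(\rho(t)^2-s^2)\ge(1-t)^2+tu\ge c((1-t)^2+u)$. So $\varphi'(2-u)$ is non-negative, and it is at most
\[
\frac{Ct}{((1-t)^2+u)^2}\quad\text{for }D,\qquad\frac{Ct^2t'^2}{(1-t)^2(\delta^2+u)^2}\quad\text{for }H.
\]
Integrating against $J_\pm\delta^3(1+u/\delta^2)^{2/3}$ gives \eqref{eq:DH} and its one-sided form. Next, by \eqref{eq:v},
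\[
v^-_{ab}=\frac2{n\lambda_a\lambda_b}\,\frac{g(\rho_a)+g(\rho_b)}{\rho_a+\rho_b},\qquad v^+_{ab}=v^-_{ab}+\frac{4H(\ell_a,\ell_b)}{n\lambda_a\lambda_b}.
\]
We obtain \eqref{eq:vest} from \eqref{eq:DH}. For the symmetric function $H$ we take $t=\min(\ell_a,\ell_b)$, so that $1-\ell_a\ell_b\le2(1-t)$.
\end{proof}

\subsection{Computation of $F_1$}

We integrate by parts against the density $\Delta^2e^{-n\sum x_i}$ of the unordered $x_i$. For a smooth symmetric function $\Psi$, this gives the loop equation
\begin{equation}\label{eq:loop}
\E\Big[\Psi\,\mathcal A\xi+\sum_i\xi(x_i)\,\partial_{x_i}\Psi\Big]=0,\qquad
\mathcal A\xi=\sum_{i,j}\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}-n\sum_i\xi(x_i),
\end{equation}
where the diagonal terms are $\xi'(x_i)$. It holds under $\PP_0$ if $\xi(0)=0$, and under $\Q$ if $\xi(0)=\xi(4)=0$. For $\xi_z(x)=x/(z^2-x)$, direct computation gives
\begin{equation}\label{eq:Pi}
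\mathcal A\xi_z=n^2\Pi(z),\qquad\Pi(z)=g(z)^2-zg(z)+1 .
\end{equation}
Observe that $\Pi(\rho(t))=D(t)^2-(\frac1t-t)D(t)$. Also, $T_a$ tends to $0$ with $\ell_a$, and differentiation in $\ell_a$ shows that $T_a=2n\int_0^{\ell_a}(\frac1t-t)D(t)\frac{dt}t$. This suggests the choice
\[
\Xi=\frac2n\sum_a\int_0^{\ell_a}\xi_{\rho(t)}\frac{dt}t-\zeta\,\xi_{\rho(1-\delta)},
\]
where the number $\zeta$ is such that $\Xi(4)=0$. Since $\xi_{\rho(t)}(4)=4t^2/(1-t^2)^2$, the first term is at most $4\delta^3/\epsilon$ at $x=4$. Hence $0\le\zeta\le16\,\delta^5/\epsilon$.

Using $\sigma^2=2\sum_{a,b}\int_0^{\ell_a}H_0(t,\ell_b)\frac{dt}t$, we find $\mathcal A\Xi=-T+R_1$ and $\sum_i\Xi(x_i)\partial_{x_i}T=\sigma^2+R_2$, where
\begin{align*}
R_1&=2n\sum_a\int_0^{\ell_a}D(t)^2\frac{dt}t-\zeta n^2\Pi(\rho(1-\delta)),\\
R_2&=2\sum_{a,b}\int_0^{\ell_a}(H-H_0)(t,\ell_b)\frac{dt}t-\zeta n\sum_bH(1-\delta,\ell_b).
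\end{align*}
By \eqref{eq:DH} and $n\delta^3=r$, the first terms of $R_1$ and $R_2$ are bounded by $CJ^2r^2(\delta/\epsilon)^{1/3}$ and $CJr^2\delta/\epsilon$. Moreover $|\Pi(\rho(1-\delta))|\le C(1+J^2)\delta^2$ and $H(1-\delta,\ell_b)\le C(1+J)/\delta$. Therefore
\[
|R_1|+|R_2|\le C(1+J^2)\,r^2h^2,\qquad h=(\delta/\epsilon)^{1/6}\le1 .
\]
Taking $\Psi=\psi(T)$ in \eqref{eq:loop} gives the Stein identity
\begin{equation}\label{eq:stein}
\E_\Q[T\psi(T)]=\sigma^2\,\E_\Q\psi'(T)+\E_\Q[R_1\psi(T)+R_2\psi'(T)].
\end{equation}

Let us convolve $\log w$ with a smooth bump of width $h$ and mass $1$. This changes $w$ by a factor at most $e^h$, and we may then assume that $0\le w'\le w$ and $|w''|\le Cw/h$. With $G$ independent of $\bs$, put
\[
X_t=\sqrt t\,T+\sqrt{1-t}\,\sigma G-\sigma^2/2,\qquad\chi(t)=\E_\Q\,w(X_t),\qquad0\le t\le1 .
\]
Gaussian integration by parts, followed by \eqref{eq:stein} for each fixed $G$, gives
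\[
\chi'(t)=\frac{\E_\Q[Tw'(X_t)]}{2\sqrt t}-\frac{\sigma^2}2\E_\Q w''(X_t)
=\frac{\E_\Q[R_1w'(X_t)]}{2\sqrt t}+\frac12\E_\Q[R_2w''(X_t)].
\]
For fixed $G$, $w(X_t)$ is a function of $T$ that belongs to $\W$. Lemma \ref{lem:rig} thus gives $\E_\Q[(1+J^2)w(X_t)]\le C\chi(t)$, and so $|\chi'(t)|\le Cr^2h\,\chi(t)/\sqrt t$. As $F_1=\chi(1)/\chi(0)$, we obtain
\[
|\log F_1|\le Cr^2(\delta/\epsilon)^{1/6}.
\]
This is $O(\R)$, and it is $o(1)$ in case (ii).

\section{The $F_2$ term: the density of $\Gamma$}

Suppose that $K^2>C_0$ and $A\ge0$ are such that, $\Q$-almost surely,
\begin{equation}\label{eq:goal}
\log\LL\le T-\frac{\sigma^2}2+A\quad\text{on }\{J_-\le K\},\qquad
\log\LL\ge T-\frac{\sigma^2}2-A\quad\text{on }\{J\le K\}.
\end{equation}
The event $\{J_-\le K\}$ is increasing. By association,
\[
\Q(J_-\le K)\,\E_\Q w(\log\LL)\le\E_\Q[w(\log\LL)\I_{J_-\le K}]\le e^A\,\E_\Q w(T-\sigma^2/2).
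\]
In the other direction, $F_2\ge e^{-A}\Q_{\tilde w}(J\le K)$ with $\tilde w=w(\cdot-\sigma^2/2)$. By Lemma \ref{lem:rig},
\begin{equation}\label{eq:F2}
|\log F_2|\le A-\log(1-C_0/K^2).
\end{equation}
In the next two subsections we take $K=\sqrt{2C_0}$ and prove \eqref{eq:goal} with $A=C\R$. This will establish part (i).

Put $\omega_a=1+(\lambda_a-1)_+/\delta$. Then $r\sum_a\omega_a^3\le4\R$ and $0\le\lambda_a-\ell_a\le\omega_a\delta$. Since $\rho(t)-2=(1-t)^2/t$,
\begin{equation}\label{eq:hT}
|h_a(\rho_a)-T_a|=2n\Big|\int_{\ell_a}^{\lambda_a}(\rho_a-\rho(t))\,dt\Big|\le4r\omega_a^3 .
\end{equation}

\subsection{Upper bound}

Assume $J_-\le K$ and take $z_a=\rho_a$. Split the rows into $k=\lfloor n/4r\rfloor$ consecutive blocks of size $4r$, and discard the remaining rows. In block $j$, lower $p_{ia}$ to $p_{4rj,a}$ and lower $q_{ia}$ to $\ell_a/(4n\lambda_a)$. Each $\mathbf M_i$ is thereby multiplied on both sides by a contraction. Its singular values decrease, so $|\phi|$ in \eqref{eq:cf} increases.

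Now keep only $2r$ rows of each block. The resulting pair $\tilde\Gamma$ has a log-concave density $\tilde f$, and its characteristic function satisfies $|\phi|\le|\tilde\phi|^2$. By Fourier inversion, Plancherel's identity and (T2),
\[
f(\Gamma_0)\le(2\pi)^{-d}\int|\tilde\phi|^2=\int\tilde f^2\le C^{r^2}\prod_{a,b}(\tilde v^+_{ab}\tilde v^-_{ab})^{-1/2}.
\]
As $2rk\ge n/4$, we have $\tilde v^-_{ab}\ge c\,\ell_a\ell_b/(n\lambda_a\lambda_b)$. As $p_{ia}$ is non-increasing in $i$, we have $\tilde v^+_{ab}\ge\frac12\sum_{i>4r}p_{ia}p_{ib}$.

Fix $a,b$ and let $y=1-\ell_a^2\ell_b^2$, so that $y\ge\max(1-\ell_a,1-\ell_b)\ge\delta$. For a large absolute constant $M$, at least $ny^3/2$ indices $i>4r$ satisfy $u_i\le My^2$. This is clear if $My^2>2$. Otherwise it follows from $4r\le4ny^3$ and
\[
N(My^2)\ge\big(cM^{3/2}-K(2M)^{2/3}\big)ny^3\ge5ny^3 .
\]
For these indices, $\ell_a(\rho_a-s_i)=(1-\ell_a)^2+\ell_au_i\le Cy^2$, and likewise for $b$. Hence $\tilde v^+_{ab}\ge c\,\ell_a\ell_b/(ny\lambda_a\lambda_b)$. It follows that
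\[
\log f(\Gamma_0)\le r^2\log n-\frac{\sigma^2}2+Cr^2+2r\sum_a\log\frac{\lambda_a}{\ell_a}\le r^2\log n-\frac{\sigma^2}2+C\R .
\]
With Lemma \ref{lem:gram}, \eqref{eq:f0} and \eqref{eq:hT}, this is the first inequality of \eqref{eq:goal}.

\subsection{Lower bound}\label{sec:lower}

Assume that $J\le K$ and that the $s_i$ are distinct.

\emph{Step 1: averaging over blocks.} Split the indices into consecutive blocks of sizes between $2r$ and $4r$, and replace each $s_i$ by the mean of its block. By convexity and symmetry, $\LL$ does not increase. The function $N$ changes by at most $4r$, so the new configuration has $J\le K+4$. We claim that $T$ decreases by at most $Cr^2$.

Let $y'\le y''$ be the extreme values of $1+u_i/\delta^2$ on a block. Comparing the increments of $N$ and $\bar N$ across the block gives $c\sqrt{y''-1}\,(y''-y')\le4+2K(y'')^{2/3}$. Hence $y''-y'\le C(y'')^{1/6}$, and so $y''\le Cy'$. The second derivative of $-\log(\rho_a^2-s^2)$ at $s=2-u$ is at most $2(\delta^2+u)^{-2}$. By Taylor's formula at the mean of the block, this block lowers $T_a$ by at most
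\[
Cr\Big(\frac{y''-y'}{y'}\Big)^2\le Cr\int_{y'}^{y''}y^{-11/6}dy .
\]
The intervals $[y',y'']$ are disjoint subsets of $[1,\infty)$, so the claim follows by summation. We may thus assume that $\bs$ is constant on blocks, with $J\le K+4$. Then $f$ is log-concave for any choice of the $z_a$.

\emph{Step 2: centering $\Gamma$.} Let $z_a$ be the unique solution of $g(z)=\lambda_a$ in $(s_1,\infty)$, so that $\E\Gamma=\Gamma_0$ by \eqref{eq:mean}. We show that
\begin{equation}\label{eq:z}
n\,|\lambda_a-g(\rho_a)|\,|z_a-\rho_a|\le Cr\omega_a,\qquad z_a\mp s_i\ge\frac{\rho_a\mp s_i}{C\omega_a}\quad\text{for all }i .
\end{equation}
By \eqref{eq:DH}, $|D(t)|\le C_1t\delta(\delta/(1-t))^{2/3}$ for an absolute constant $C_1$. Put $M_1=2+6C_1$ and $\delta_0=1/(2M_1)$.

Suppose first that $\lambda=\lambda_a\le1-M_1\delta$, so that $\ell_a=\lambda$. Let $\theta=3C_1\lambda\delta(\delta/(1-\lambda))^{2/3}$, which is at most $\frac12\min(\lambda,1-\lambda)$. On the interval $|t-\lambda|\le\theta$ we have $t\le1-\delta$ and $|D(t)|\le\theta$. By the intermediate value theorem, $z_a=\rho(t)$ for some $t$ in this interval. Thus $|z_a-\rho_a|\le C\theta(1-\lambda)/\lambda^2$, and the first expression in \eqref{eq:z} is at most $Cn\delta^{10/3}(1-\lambda)^{-1/3}\le Cr$. Moreover $\frac16\le(z_a-2)/(\rho_a-2)\le\frac92$, which gives the second inequality.

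Suppose now that $\lambda_a>1-M_1\delta$. Then $\rho_a\le2+C\delta^2$ and $|\lambda_a-g(\rho_a)|\le C\omega_a\delta$. Since $g$ is decreasing, the previous case applied to $\lambda=1-M_1\delta$ gives $z_a\le2+C\delta^2$. Since $N(u_1)=0$ and $J\le K+4$, we also have $z_a>s_1\ge2-C\delta^2$. This proves the first inequality. The second one is clear if $z_a\ge\rho_a$. Otherwise, keeping only the contribution of the first block to $g$,
\[
C\omega_a\delta\ge g(z_a)-g(\rho_a)\ge\delta^3\Big(\frac1{z_a-s_1}-\frac1{\rho_a-s_1}\Big).
\]
As $\rho_a-s_1\le C\delta^2$, we get $(\rho_a-s_1)/(z_a-s_1)\le C\omega_a$. This is the largest of the ratios $(\rho_a\mp s_i)/(z_a\mp s_i)$, so \eqref{eq:z} is proved.

\emph{Step 3: conclusion.} The function $h_a$ is convex, with derivative $2n(\lambda_a-g)$. By \eqref{eq:z}, $h_a(z_a)\ge h_a(\rho_a)-Cr\omega_a$. By \eqref{eq:z} and \eqref{eq:vest}, the variances at the points $z_a$ satisfy $v^\pm_{ab}\le C\omega_a\omega_b/(n(1\mp\ell_a\ell_b))$. Since $\Gamma_0$ is the mean of $f$, (T2) gives
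\[
\log f(\Gamma_0)\ge r^2\log n-\frac{\sigma^2}2-C\R .
\]
Lemma \ref{lem:gram}, \eqref{eq:f0} and \eqref{eq:hT} yield the second inequality of \eqref{eq:goal}. Part (i) is proved.

\subsection{The exact constant outside the critical window}

In case (ii), we eventually have $\ell_a=\lambda_a$, so that $h_a(\rho_a)=T_a$. Take $z_a=\rho_a$ and fix any $K>\sqrt{C_0}$. The estimates below are uniform on $\{J_-\le K\}$.

By Lemma \ref{lem:det}, $v^\pm_{ab}\ge(2-o(1))/(n(1\mp\lambda_a\lambda_b))$. On the other hand, $p_{ia}\le1/(n(1-\lambda_a)^2)$ and $q_{ia}\le1/n$. So each summand in \eqref{eq:v} is at most $\eta^2$ times the corresponding sum, where $\eta^2=C/(n\epsilon^3)\to0$. Consequently $\|\mathbf M_i\|_F^2\le\eta^2\,\mathrm{Var}\langle\tau,\Gamma\rangle$ for all $i$ and $\tau$.

By \eqref{eq:cf}, the characteristic function of $\Sigma^{-1/2}(\Gamma-\E\Gamma)$ at $y\in\mathbb R^d$ has the form $\prod_ke^{-\mathrm i\alpha_k}(1-\mathrm i\alpha_k)^{-1}$, with $\sum\alpha_k^2=|y|^2$ and $|\alpha_k|\le\eta|y|$. It tends to $e^{-|y|^2/2}$. By concavity of $\log(1+\cdot)$, its modulus is at most the integrable function $(1+|y|^2/2d)^{-d}$ once $\eta^2\le1/(2d)$. By Fourier inversion and dominated convergence, the standardized density converges uniformly to the Gaussian one:
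\[
f(\Gamma_0)=(2\pi)^{-r^2}(\det\Sigma)^{-1/2}\Big(e^{-\frac12|\Sigma^{-1/2}(\Gamma_0-\E\Gamma)|^2}+o(1)\Big).
\]
The same argument gives $f_0\sim(2\pi)^{-r^2}(n/2)^{r^2}$. Thus $f(\Gamma_0)/f_0\le(1+o(1))e^{-\sigma^2/2}$ on $\{J_-\le K\}$.

On $\{J\le K\}$, \eqref{eq:vest} is two-sided, and \eqref{eq:mean} and \eqref{eq:DH} give
\[
|\Sigma^{-1/2}(\Gamma_0-\E\Gamma)|^2=\sum_a\frac{4D(\lambda_a)^2}{\lambda_a^2v^+_{aa}}\le CK^2r^2(\delta/\epsilon)^{1/3}\to0 .
\]
So $f(\Gamma_0)/f_0\sim e^{-\sigma^2/2}$ there, and \eqref{eq:goal} holds with $A=o(1)$. Letting $n\to\infty$ and then $K\to\infty$ in \eqref{eq:F2} proves part (ii).

\appendix

We prove that $\E_\Q J^2\le C$. The first step is a simple instance of the method of \cite{BMP}. We write $\|\cdot\|$ for the norm of $L^2(\PP_0)$.

\emph{A local law.} Let $z=E+\mathrm i\eta$ with $0\le E\le2$ and $\eta>0$, and put $\kappa=|z^2-4|^{1/2}$. We have $g(z)=\int\frac{d\nu(y)}{z-y}$, where $\nu$ is the uniform law on the $2n$ points $\pm s_i$. In particular $\Im g<0$. Apply \eqref{eq:loop} and \eqref{eq:Pi} under $\PP_0$ with $\Psi=\overline{\Pi(z)}$. Since $\partial_{x_i}\Pi=(2g-z)z/(n(z^2-x_i)^2)$ and $|z+s_i|\ge\max(|z|,s_i)$,
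\[
n^2\|\Pi\|^2\le\E_0\Big[\frac{|2g-z|}n\sum_i\frac1{|z-s_i|^3}\Big]\le\frac{\E_0[\,|2g-z|\cdot2|\Im g|\,]}{\eta^2}\le\frac{\E_0|2g-z|^2}{\eta^2}\le\frac{\kappa^2+4\|\Pi\|}{\eta^2}.
\]
The last step uses $(2g-z)^2=z^2-4+4\Pi$. Hence $\|\Pi\|\le\kappa/(n\eta)+4/(n\eta)^2$.

Let $g_0$ be the same transform of the semicircle law. Then $\Pi=(g-g_0)(g-1/g_0)$ and $g_0+1/g_0=z$. The number $1/g_0-g_0$ is the square root of $z^2-4$ with positive imaginary part. As $\Re(z^2-4)<0$, we get $|g-1/g_0|\ge\Im(1/g_0)\ge\kappa/3$. It follows that $|g-g_0|\le|g-1/g_0|+\kappa\le4|g-1/g_0|$. Therefore
\[
|\Pi|\ge\frac\kappa3|g-g_0|\qquad\text{and}\qquad|\Pi|\ge\frac14|g-g_0|^2 .
\]
Using the first bound if $\kappa\ge1/(n\eta)$ and the second one otherwise, we obtain
\begin{equation}\label{eq:local}
\|g(z)-g_0(z)\|\le\frac C{n\eta}.
\end{equation}

\emph{The counting function.} We follow Pleijel's argument \cite{Pl}. Fix $0<u\le2$, and let $\mathcal C$ be the polygonal path through $2$, $2+\mathrm iu$, $2-u+\mathrm iu$ and $2-u$. For real $y\notin\{2-u,2\}$, we have $\Im\int_{\mathcal C}\frac{dz}{z-y}=\pi\,\I_{2-u<y<2}$. So, almost surely on $\B$,
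\[
N(u)-\bar N(u)=\frac{2n}\pi\,\Im\int_{\mathcal C}(g-g_0)\,dz .
\]
Let $\eta_0=u/(1+nu^{3/2})$. By \eqref{eq:local}, the part of $\mathcal C$ above height $\eta_0$ contributes at most $C\log(2+nu^{3/2})$ in norm.

Two segments $[E,z_0]$ remain, with $E\in\{2-u,2\}$ and $z_0=E+\mathrm i\eta_0$. The elementary bound $|\arctan t-\frac t{1+t^2}|\le C\frac{t^2}{1+t^2}$, applied to $t=\eta_0/(E-y)$, reads
\[
\Big|\Im\int_E^{z_0}\frac{dz}{z-y}-\eta_0\Re\frac1{z_0-y}\Big|\le C\eta_0\Big|\Im\frac1{z_0-y}\Big| .
\]
We integrate it against $\nu$ and against the semicircle law. This shows that each segment contributes at most $Cn\eta_0(|g-g_0|+|\Im g_0|)(z_0)$. The norm of this quantity is at most $C$, by \eqref{eq:local} and $|\Im g_0(z_0)|\le\kappa\le C\sqrt u$. With (T3), we conclude that
\begin{equation}\label{eq:count}
\E_\Q\big(N(u)-\bar N(u)\big)^2\le C\log^2(2+nu^{3/2}).
\end{equation}

\emph{The supremum.} Let $y_k=\min(k\delta^2,2)$ for $k\ge0$. The functions $N$ and $\bar N$ are non-decreasing, and $\bar N(y_{k+1})-\bar N(y_k)\le Cr\sqrt{1+k}$. Hence
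\[
J^2\le C+C\sum_{k\ge1}\frac{(N(y_k)-\bar N(y_k))^2}{r^2(1+k)^{4/3}}.
\]
As $ny_k^{3/2}\le rk^{3/2}$, \eqref{eq:count} gives $\E_\Q J^2\le C+C\sum_k(1+k)^{-4/3}\log^2(2+k)\le C$. \hfill$\square$

\end{document}
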